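# Neyman-Pearson Classification from an Accurate Classical Method with the Optimal Number of Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neyman-Pearson (NP) umbrella algorithm keeps the type I error of any scoring method below a level $\alpha$, but it gives no guarantee on the type II error. We supply one for every base method whose classical risk is within $\varepsilon$ of a benchmark on every training distribution. No condition is placed on the two class distributions. A new wrapper retrains the method on reweighted samples and returns a randomized classifier. With high probability, its type I error is at most $\alpha$ and its type II error is within any prescribed $\gamma\in(2\varepsilon,1)$ of the benchmark's NP oracle. For fixed $\varepsilon$ and $\gamma$, as $\alpha\to0$, the wrapper calls the method

$$(1+o(1))\,\frac{\log(1/\alpha)}{\mathrm{kl}(\gamma-\varepsilon\,\|\,\varepsilon)}$$

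times, where $\mathrm{kl}$ is the binary relative entropy. We prove that this number is optimal among all black-box wrappers, including the constant, and that no number of calls suffices if $\gamma<2\varepsilon-\alpha$. For $\gamma=4\varepsilon$ the number of calls is $O(\varepsilon^{-1}\log(1/\alpha))$, whereas boosting bounds scale as $\varepsilon^{-2}$. The same technique converts additive error into relative error for any number of classes.

## Introduction

In screening and detection problems, one kind of mistake must be very rare. The NP paradigm formalizes this by minimizing the type II error subject to a bound $\alpha$ on the type I error (*1–3*). Most available classification methods pursue a different goal, a small overall error rate. Tong, Feng and Li (*4*) connected the two with an umbrella algorithm, which trains any scoring method and thresholds it at an order statistic of left-out class 0 scores. This controls the type I error for all distributions. Those authors note that a matching guarantee for the type II error is unavailable without distributional assumptions. Existing NP oracle inequalities concern specially designed procedures, such as constrained empirical risk minimization (*1–3*, *5*) and plug-in rules (*6*).

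Suppose that we assume only that the base method does its own job, so that its classical risk is within $\varepsilon$ of a benchmark. Two questions follow. Can a wrapper turn this into a type II guarantee that does not deteriorate as $\alpha\to0$? If so, how often must the method be run?

The usual reduction gives class 0 a cost of order $1/\alpha$ (*7*, *8*). It multiplies the error $\varepsilon$ by that cost, so it says nothing once $\alpha<\varepsilon$. Agnostic boosting (*9–11*) converts additive error into relative error, and a positive answer to the first question can be derived from it. The fastest relevant bound known to us comes from the hard-core construction of Barak, Hardt and Kale (*12*). At a loss of order $\varepsilon$, it gives order $\varepsilon^{-2}\log(1/\alpha)$ calls. For methods that promise only an edge $\varepsilon$ over random guessing, Freund (*13*) showed that this quadratic dependence is necessary. Boosting with separate guarantees for the two error types is studied in (*14*, *15*).

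In this paper we determine the answer to the second question, including its leading constant. The optimal dependence on $1/\varepsilon$ is linear. The algorithm that attains it uses earlier calls to decide *where* a new base classifier may be trusted. The lower bound covers every black-box use of the method, including reweighting, resampling, synthetic data and voting over random splits.

## Mathematical Formulation

Let $P_0$ and $P_1$ be the class distributions on a space $\mathcal X$. We observe independent i.i.d. samples from them and write $Pf=\int f\,dP$. A classifier is a measurable map $\phi:\mathcal X\to[0,1]$, giving the probability of predicting class 1. Its type I and type II errors are $R_0(\phi)=P_0\phi$ and $R_1(\phi)=1-P_1\phi$. Logarithms are natural unless marked otherwise, and we make the usual measurability assumptions.

A *base method* maps a labeled training set to a label-valued classifier $g$. A *benchmark* is a family $\mathcal L$ of nonnegative loss functions $\ell(x,y)$.

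**Definition.** A base method is *$(\varepsilon,m,\rho)$-accurate* for $\mathcal L$ if the following holds for every distribution $Q$ of $(X,Y)$. When trained on $m$ independent draws from $Q$, it returns with probability at least $1-\rho$ a classifier $g$ with

$$Q(g(X)\ne Y)\le \inf_{\ell\in\mathcal L}Q\ell+\varepsilon .$$

The oracle type II error at level $a$ is

$$\beta^*(a)=\inf\{P_1\ell(\cdot,1):\ \ell\in\mathcal L,\ P_0\ell(\cdot,0)\le a\}.$$

If $\mathcal L$ consists of the 0-1 losses of a class $\mathcal H$, then $\beta^*$ is the usual NP oracle over $\mathcal H$. Approximate empirical risk minimizers over a VC class are accurate in this sense. With bounded features, norm-constrained support vector machines and logistic regression are accurate for their hinge and base-2 logistic losses. In that case $\beta^*$ is a convexified oracle of the kind studied in (*3*).

A *wrapper* sees the data and the classifiers returned by its calls to the base method. It sees neither the benchmark nor the code of the method.

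## A Gated Umbrella Algorithm for NP Classification

A small example shows why thresholds and class weights are insufficient.

**Example 1.** Let $P_0$ put masses $1-\varepsilon$ and $\varepsilon$ on two points $x_1$ and $x_2$, and let $P_1$ be concentrated on a third point $x_3$. The score $I(x\ne x_1)$ has classical risk at most $\varepsilon$ under all class weights. Yet every classifier based on this score with type I error at most $\alpha$ has power at most $\alpha/\varepsilon$. An accurate method is obliged to separate $x_2$ from $x_3$ only after $x_2$ receives more weight within class 0.

Our algorithm therefore maintains a weight function $v$ on class 0. Fix $0<2\varepsilon<\gamma\le1$ and write $\mathrm{kl}(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. Put $p_*=\gamma-\varepsilon$ and

$$D=\mathrm{kl}(p_*\|\varepsilon),\qquad \eta=\log\frac{p_*(1-\varepsilon)}{\varepsilon(1-p_*)},\qquad \kappa=\frac{p_*-\varepsilon}{\eta\,\varepsilon(1-\varepsilon)},\qquad \theta=p_*-\kappa\varepsilon. \tag{1}$$

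---

**Algorithm 1.** The gated umbrella algorithm

**input:** level $\alpha$, tolerance $\delta$, precision $\tau$, and a finite set of costs $\Lambda\subset(0,1/\alpha]$.

Set $v\equiv1$ and $\xi=\tau/(8(1+\kappa))$. For each $\lambda\in\Lambda$ in turn, keeping the current $v$:

1. Let $S=\{x:\kappa v(x)\ge\lambda\}$. We call $S$ the *gate*.
2. Train $g$ on $m$ fresh draws from the distribution proportional to the measure that is $P_1$ on label 1 and $\min(\kappa v,\lambda)P_0$ on label 0.
3. Let $B=\{g=1\}\setminus S$. Estimate $p=P_1(B)$ and $q=P_0(vI_B)$ by fresh sample means $\hat p$ and $\hat q$. Put $\bar q=\hat q+\xi$.
4. If $\hat p-\xi-\kappa\bar q\ge\theta$, update
$$v\leftarrow \frac{v\,e^{\eta I_B}}{1+(e^\eta-1)\bar q}$$
and return to step 1. Otherwise record $\phi_\lambda=gI_S$ and move to the next cost.

On left-out samples, compute the empirical errors $\hat R_0,\hat R_1$ of each recorded classifier. Put $U(\phi_\lambda)=(1+\tau/16)\hat R_0(\phi_\lambda)+\tau\alpha/16$. Add the constant classifier $0$, with $U(0)=0$.

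**output:** for a level $a\ge\alpha$, the mixture $\hat\phi_a$ of these classifiers that minimizes $\hat R_1$ among mixtures whose average $U$ is at most $a$. If the budget of calls or data in Theorem 1 runs out, output $0$.

---

The cap on the weights means that $g$ pays the full cost $\lambda$ for false alarms inside the gate, and a discounted cost outside. There are two possibilities. If $g$ gains little outside the gate, we discard that part and keep a nearly optimal classifier. If it gains much, it has found a region where class 1 outweighs $vP_0$. The update then raises $P_1\log v$ by at least $D$, and this quantity cannot grow much beyond $\log(1/\alpha)$.

Several ingredients are classical: multiplicative updates (*16*), capped weights (*17*), retraining on false alarms (*18*), and building a model of a distribution from the classifiers that distinguish it (*19*).

**Theorem 1.** *Let $0<2\varepsilon<\gamma\le1$ and $\alpha,\delta,\tau\in(0,1/2]$. Put $J=\lceil4/\tau\rceil$ and $\Lambda=\{j/(J\alpha):1\le j\le J\}$. Give Algorithm 1 a budget of*

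$$T=|\Lambda|+\left\lfloor\frac{\log(1/\alpha)+\eta}{D}\right\rfloor \tag{2}$$

*calls, $n_1=\lceil CT(m+\kappa^2\tau^{-2}\log(T/\delta))\rceil$ class 1 observations and $\lceil n_1/\alpha\rceil$ class 0 observations, where $C$ is a universal constant. For all $P_0$ and $P_1$:*

*(a) For every base method, $R_0(\hat\phi_\alpha)\le\alpha$ with probability at least $1-\delta$.*

*(b) If the base method is $(\varepsilon,m,\rho)$-accurate, then with probability at least $1-\delta-T\rho$,*

$$R_0(\hat\phi_\alpha)\le\alpha\qquad\text{and}\qquad R_1(\hat\phi_\alpha)\le\beta^*(\alpha)+\gamma+\tau .$$

*(c) There is a larger set $\Lambda$, of size at most $2J(1+\log_2(1/\alpha))$, for which (a) and (b) hold simultaneously at all levels $a\in[\alpha,1]$. The budgets are computed from this larger set.*

All proofs are in the Supplementary Materials. As an illustration, $\varepsilon=0.01$ and $\gamma=0.1$ give $D\approx0.121$, so dividing $\alpha$ by ten adds about 19 calls in (a) and (b). For $\gamma=3\varepsilon$ and $\varepsilon\le1/4$, we have

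$$\log2\le\eta\le\log3,\qquad \kappa\le2,\qquad D\ge(2\log2-1)\varepsilon\ge\varepsilon/3. \tag{3}$$

Taking $\tau=\varepsilon$, we get excess type II error at most $4\varepsilon$ at all levels $a\ge\alpha$ from $O(\varepsilon^{-1}\log(1/\alpha))$ calls.

Algorithm 1 uses fresh data in each call because the outputs of the base method may be arbitrarily complex. When they are not, the data can be reused.

**Proposition 1.** *Let $\varepsilon\le1/4$ and $\alpha,\delta\le 1/2$. Suppose that the base method is $(\varepsilon,m,\rho)$-accurate for the 0-1 losses of a class $\mathcal H$, and that its outputs lie in a class of VC dimension $d\ge1$. A variant of Algorithm 1 with $T=O(\varepsilon^{-1}\log(1/\alpha))$ calls achieves $R_0\le\alpha$ and $R_1\le\beta^*(\alpha)+O(\varepsilon)$ with probability at least $1-\delta-T\rho$. It uses $n_1=O(m)+\tilde O(d/\varepsilon^2)$ class 1 and $O(n_1/\alpha)$ class 0 observations. Here $\tilde O$ hides powers of $\log(d/(\alpha\varepsilon\delta))$.*

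## The Optimal Number of Calls

For the lower bound we allow a wrapper to work in $T$ rounds and to make $K\ge T$ calls in total. In each round it submits training sets of any size, with any points and labels. These may depend on its data and on all answers from earlier rounds. Its final classifier and its computing time are unrestricted.

**Theorem 2.** *Let $0<\varepsilon'<\varepsilon<1/2$, $2\varepsilon'\le s\le1$ and $\rho,\zeta\in(0,1/2)$. Let $\Pi(a)$ be the power of the most powerful level-$a$ test of $\mathrm{Bin}(T,\varepsilon')$ against $\mathrm{Bin}(T,s-\varepsilon')$. There is*

$$m_0=O\big((\varepsilon-\varepsilon')^{-4}\log(K/(\rho\zeta))\big)$$

*with the following property. For every wrapper on $\mathcal X=\mathbb N$ with $T$ rounds, $K$ calls and any finite sample sizes, there exist*

- *distributions $P_0,P_1$ and a classifier $h$ with $R_0(h)=0$ and $R_1(h)\le1-s+\zeta$, and*
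- *a base method that is $(\varepsilon,m,\rho)$-accurate for the 0-1 loss of $h$ for every $m\ge m_0$,*

*such that, with probability at least $1-\zeta$, the output satisfies*

$$1-R_1(\hat\phi)\le\Pi(R_0(\hat\phi))+\zeta .$$

Thus a round of calls may be worth no more than one independent noisy bit about each label. The use of random weak classifiers goes back to (*13*). Releasing them in a fixed order, so that parallel calls do not help, follows Karbasi and Larsen (*20*).

The umbrella algorithm of (*4*), including its ensemble over random splits, has one round. Take $T=1$, $s=1$ and $\varepsilon'=\varepsilon/2$. Theorem 2 then limits its power at level $\alpha$ to $2\alpha/\varepsilon+\zeta$, on a problem whose oracle is nearly perfect.

Let $T^*(\alpha,\varepsilon,\gamma)$ be the least $T$ with the following property. For some $\rho>0$ and every $m$, some wrapper with $T$ calls and finite sample sizes achieves $R_0\le\alpha$ and $R_1\le\beta^*(\alpha)+\gamma$ with probability at least $3/4$. It must do so for all distributions, all benchmarks and all $(\varepsilon,m,\rho)$-accurate base methods.

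**Corollary 1.**

*(i) For fixed $0<2\varepsilon<\gamma<1$,*

$$\lim_{\alpha\to0}\frac{T^*(\alpha,\varepsilon,\gamma)}{\log(1/\alpha)}=\frac1{\mathrm{kl}(\gamma-\varepsilon\,\|\,\varepsilon)}.$$

*(ii) If $\varepsilon<1/2$ and $\gamma<2\varepsilon-\alpha$, then $T^*(\alpha,\varepsilon,\gamma)=\infty$.*

*(iii) Uniformly over $\varepsilon\le1/6$ and $\alpha\le\varepsilon^3$, we have $T^*(\alpha,\varepsilon,4\varepsilon)=\Theta(\varepsilon^{-1}\log(1/\alpha))$.*

Part (i) has the form of the Chernoff-Stein lemma, with calls to a learning method in place of independent observations.

## Applications

**An upper band for the oracle ROC curve.** The NP-ROC bands of (*4*) describe one fitted score. They do not say how much better another classifier could be. On the event of Theorem 1(c), inequality (S4) below gives, for all $a\in[\alpha,1]$,

$$1-R_1(\hat\phi_a)\ge1-\hat R_1(\hat\phi_a)-\tau/16,\qquad 1-\beta^*(a)\le1-\hat R_1(\hat\phi_a)+\gamma+\tau .$$

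So for an accurate base method we obtain an observable band. The returned classifiers reach its lower edge, and nothing in the benchmark exceeds its upper edge.

**Several classes and relative error.** When several classes have high priority, no constant classifier is a safe default outside the gate. We can first learn a crude default and then gate against it. Class costs can be absorbed into the distribution, so we state the result for the ordinary risk.

**Theorem 3.** *Let the label set be finite, and let the base method be $(\varepsilon,m,\rho)$-accurate with $\varepsilon\le1/16$. Let $P$ be any distribution of $(X,Y)$, and suppose that $\mathrm{opt}=\inf_{\mathcal L}P\ell$ is at most a known $\omega\in(0,1/2]$. For $\delta\in(0,1/2]$, a wrapper with $T=O(\varepsilon^{-1}\log(1/\omega))$ calls returns $\phi$ with*

$$P(\phi(X)\ne Y)\le\mathrm{opt}+26\,\varepsilon\omega$$

*with probability at least $1-\delta-T\rho$. It uses $O\big(T\omega^{-1}(m/\varepsilon+\varepsilon^{-2}\log(T/\delta))\big)$ observations. If $\varepsilon\le1/28$ and $\omega\le\varepsilon^3$, this order of calls is necessary in the sense of Corollary 1, already for two labels.*

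When $\omega$ is comparable to $\mathrm{opt}$, this gives risk $(1+O(\varepsilon))\,\mathrm{opt}$. That is the goal of agnostic boosting in the model of (*9–11*), here reached with the optimal order of calls.

## Discussion

For a method that is accurate on all distributions, an excess classical risk $\varepsilon$ can be converted into any excess type II error above $2\varepsilon$, however small $\alpha$ is. Corollary 1 gives the asymptotically exact number of calls that this takes.

The results have limitations. The type II guarantee needs accuracy on the reweighted distributions that the algorithm presents. We do not establish this for methods such as random forests, although the type I guarantee holds for them regardless. The final classifier is randomized. The sample sizes are much larger than the $\log\delta/\log(1-\alpha)$ left-out observations that suffice for type I control alone. We have not evaluated the algorithm empirically.

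The boundary case $\gamma=2\varepsilon$ and the leading constant for several classes remain open.

## Supplementary Materials

Besides the Hoeffding, Bernstein and Chernoff inequalities, we use two standard VC bounds (*21*). Let $\hat P$ be the empirical measure of $n$ independent draws from $P$, and let $\delta\le1/2$. Each statement holds with probability at least $1-\delta$, simultaneously for all sets $A$ in a given class.

**(V1)** If the class has VC dimension $d$, then $|\hat PA-PA|\le C\sqrt{(d+\log(1/\delta))/n}$.

**(V2)** If the class has at most $G$ traces on any $2n$ points, then $PA\le2\hat PA+r$ and $\hat PA\le2PA+r$, where $r=C\log(G/\delta)/n$.

### The gating lemma

We first record three facts about the constants in (1). By definition,

$$\theta+\varepsilon(1+\kappa)=\gamma. \tag{S1}$$

Since $\varepsilon<p_*\le1-\varepsilon$, we have $\eta=\int_\varepsilon^{p_*}\frac{dt}{t(1-t)}\le\frac{p_*-\varepsilon}{\varepsilon(1-\varepsilon)}$, so $\kappa\ge1$.

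Finally, the concave function $q\mapsto\log(1+(e^\eta-1)q)$ has value $\eta p_*-D$ and derivative $\eta\kappa$ at $q=\varepsilon$. It lies below its tangent there. Hence for all $p$ and all $q\ge0$,

$$\eta p-\log(1+(e^\eta-1)q)\ge D+\eta(p-\kappa q-\theta). \tag{S2}$$

We analyze steps 1–4 in a form that also covers Theorem 3. Let $f$ be a default classifier. Let $\mu_1$ and $\mu_0$ be measures of mass at most one on pairs $(x,y)$, concentrated on $\{f(x)\ne y\}$ and $\{f(x)=y\}$ respectively. Let all costs be at most $\bar\lambda\ge1$. In this form:

- the training measure is $\nu=\mu_1+\min(\kappa v,\lambda)\mu_0$;
- $B=\{g\ne f\}\setminus S$, $p=\mu_1(B)$ and $q=\mu_0(vI_B)$;
- $\phi_\lambda$ equals $g$ on $S$ and $f$ elsewhere.

Write $C_\lambda(\phi)=(\mu_1+\lambda\mu_0)(\phi(x)\ne y)$. Algorithm 1 is the case $f\equiv0$, $\mu_j=P_j$ on label $j$, and $\bar\lambda=1/\alpha$. There $C_\lambda=R_1+\lambda R_0$.

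**Lemma 1.** *Suppose that all estimates satisfy $|\hat p-p|\le\xi$ and $|\hat q-q|\le\xi$. Then $\mu_0v\le1$ throughout, and there are at most $(\log\bar\lambda+\eta)/D$ updates over all costs together. If, in addition, the call that records $\phi_\lambda$ satisfies*

$$\nu(g(x)\ne y)\le\inf_{\mathcal L}\nu\ell+\varepsilon(1+\kappa), \tag{S3}$$

*then*

$$C_\lambda(\phi_\lambda)\le\inf_{\mathcal L}(\mu_1+\lambda\mu_0)\ell+\gamma+2(1+\kappa)\xi .$$

**Proof:** Let $Z=1+(e^\eta-1)\bar q\ge1$. An update changes $\mu_0v$ to $(\mu_0v+(e^\eta-1)q)/Z$. Since $q\le\bar q$, the bound $\mu_0v\le1$ is preserved.

The weight increases only on $B$, where $v<\lambda/\kappa\le\bar\lambda$, and by a factor of at most $e^\eta$. Thus $v\le e^\eta\bar\lambda$ throughout. The potential $\mu_1\log v$ therefore starts at zero and never exceeds $\log\bar\lambda+\eta$.

At an update, $p-\kappa\bar q\ge\theta$. The potential increases by at least $\eta p-\log Z$, which is at least $D$ by (S2). This bounds the number of updates.

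Now consider a recording call. There $p-\kappa q<\theta+2(1+\kappa)\xi$. Compare $C_\lambda(\phi_\lambda)$ with $\nu(g\ne y)$ on three regions.

- On $S$, the classifiers and the measures coincide.
- Off $S\cup B$, both classifiers equal $f$, and each pays the $\mu_1$-mass of the region.
- On $B$, the classifier $\phi_\lambda$ pays $p$, while $g$ pays at least $\kappa q$.

Hence $C_\lambda(\phi_\lambda)\le\nu(g\ne y)+p-\kappa q$. Since $\ell\ge0$, we also have $\nu\ell\le(\mu_1+\lambda\mu_0)\ell$. The claim follows from (S3) and (S1). ∎

### Proof of Theorem 1

*Sampling.* First imagine unlimited streams of data. To draw from the distribution in step 2, proceed as follows. With probability $1/(1+\lambda)$, take the next class 1 observation and accept it. Otherwise take the next class 0 observation $x$ and accept it with probability $\min(\kappa v(x)/\lambda,1)$.

Given the past, the accepted pairs are i.i.d. with the required law. Each trial succeeds with probability at least $\alpha/2$. So, except with probability $\delta/4$, the first $T$ calls need $O((mT+\log(1/\delta))/\alpha)$ trials. They use at most $mT$ class 1 observations.

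As long as $P_0v\le1$, the variable $vI_B$ lies in $[0,1/\alpha]$ and has variance at most $1/\alpha$. Give each estimate $\hat p$ a sample of size $O(\xi^{-2}\log(T/\delta))$, and each $\hat q$ one that is $1/\alpha$ times larger. By Bernstein's inequality and induction over the calls, all estimates are within $\xi$, except with probability $\delta/4$.

On these events, Lemma 1 shows that the loop finishes within its budgets. The training measure has mass at most $1+\kappa$. For an accurate method, (S3) therefore holds in every call, except with probability $T\rho$. Lemma 1 then gives, for all $\lambda\in\Lambda$ and all $a$,

$$C_\lambda(\phi_\lambda)\le\beta^*(a)+\lambda a+\gamma+\tau/4 .$$

*Mixing.* Say that $\Lambda$ *covers* $a$ if for every $\lambda\in[0,1/a]$ it contains some $\lambda'\in[\lambda,\lambda+\tau/(4a)]$. The stated grid covers $\alpha$. For (c), use the points $j/(2^{i+1}J\alpha)$ with $1\le j\le2J$ and $0\le i\le\log_2(1/\alpha)$. Those with index $i$ cover all $a\in[2^i\alpha,2^{i+1}\alpha]$.

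Let $\mathcal F$ consist of the recorded classifiers and $0$. By linear programming duality, the least type II error of a mixture of $\mathcal F$ with type I error at most $a$ is

$$\sup_{\lambda\ge0}\ \min_{\phi\in\mathcal F}\ \{C_\lambda(\phi)-\lambda a\}.$$

For $\lambda\ge1/a$, the classifier $0$ makes the minimum nonpositive. For smaller $\lambda$ and covered $a$, use $C_\lambda(\phi_{\lambda'})\le C_{\lambda'}(\phi_{\lambda'})$. We obtain a mixture $\psi_a$ with

$$R_0(\psi_a)\le a,\qquad R_1(\psi_a)\le\beta^*(a)+\gamma+\tau/2 .$$

*Calibration.* Put $u=\tau/16$. Leave out $O(u^{-2}\log(T/\delta))$ class 1 observations and $1/\alpha$ times as many class 0 observations. By Bernstein's and Hoeffding's inequalities, except with probability $\delta/2$, every $\phi\in\mathcal F$ satisfies

$$|\hat R_0-R_0|\le\tfrac u2(R_0+\alpha),\qquad|\hat R_1-R_1|\le u .$$

It follows that $R_0\le U\le(1+u)^2R_0+(2+u)u\alpha$. The first inequality gives $R_0(\hat\phi_a)\le a$ for all $a$. It does not involve the accuracy of the base method, so (a) holds.

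For covered $a\ge\alpha$, the average $U$ of $\psi_a$ is at most $(1+6u)a$. So $\psi_a/(1+6u)$ is feasible for the output step, and its type II error exceeds that of $\psi_a$ by at most $6u$. Therefore

$$R_1(\hat\phi_a)-u\le\hat R_1(\hat\phi_a)\le\beta^*(a)+\gamma+\tau/2+7u. \tag{S4}$$

Since $8u=\tau/2$, this proves (b) and (c). ∎

### Proof of Proposition 1

Take $\gamma=3\varepsilon$, $\tau=\varepsilon$ and the grid of Theorem 1(a). Fix $h\in\mathcal H$ with $R_0(h)\le\alpha$ and $R_1(h)\le\beta^*(\alpha)+\varepsilon$. If there is none, the type II claim is vacuous. We identify $h$ with the set $\{h=1\}$.

*Finding the gates.* Let $\hat P_1,\hat P_0$ be the empirical measures of a first pool of $n$ and $\lceil n/\alpha\rceil$ observations. Run steps 1–4 on these measures, with three changes:

- compute $p$ and $q$ exactly, with $\xi=0$;
- use the gate $S=\{\kappa v\ge\lambda/4\}$;
- restrict the training measure to $S^c$, and take $g=0$ if the restriction vanishes.

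The count of updates in Lemma 1 still applies. The weighted error of $g$ is $\hat P_1(S^c)-p+\kappa q$. That of $h$ is at most $\hat P_1(S^c)-\hat P_1(h\setminus S)+\frac\lambda4\hat P_0(h\setminus S)$. When the loop for $\lambda$ stops, accuracy, (S1) and Markov's inequality give

$$\hat P_1(h\setminus S)\le\tfrac\lambda4\hat P_0(h\setminus S)+3\varepsilon,\qquad\lambda\hat P_0(S)\le4\kappa\le8 .$$

The weight $v(x)$ is a constant times $e^{\eta N(x)}$, where $N(x)$ counts the updates with $x\in B$. So each gate is determined by at most $T$ base outputs and $T+1$ thresholds in $\{0,\dots,T+1\}$. By Sauer's lemma, the possible gates have at most $((T+2)(k+1)^d)^{T+1}$ traces on $k$ points.

Apply (V2) to the sets $S$ and $h\setminus S$. For some $n=\tilde O(d/\varepsilon^2)$, except with probability $\delta/4$, its remainder is at most $\varepsilon$ for class 1 and $\alpha\varepsilon$ for class 0. Then

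$$P_1(h\setminus S)\le\lambda P_0(h\setminus S)+8\varepsilon,\qquad\lambda P_0(S)\le17 .$$

The first inequality says that $C_\lambda(hI_S)\le C_\lambda(h)+8\varepsilon$.

*Training inside the gates.* For each $\lambda$, make one more call on the sum of three measures: $I_SP_1$ with label 1, $\lambda I_SP_0$ with label 0, and $P_1$ with a fair coin as label. The third measure costs every classifier exactly $1/2$, and the total mass lies in $[1,19]$. The output $g$ thus satisfies

$$C_\lambda(gI_S)\le C_\lambda(hI_S)+19\varepsilon\le C_\lambda(h)+27\varepsilon .$$

All gates depend only on the first stage, so these final calls can share a second, independent pool. By rejection sampling, $O(m+\log(T/\delta))$ class 1 observations and $1/\alpha$ times as many class 0 observations suffice for all of them, except with probability $\delta/4$. Take a union bound over the calls, then mix and calibrate the classifiers $gI_S$ as in Theorem 1. ∎

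### Proof of Theorem 2

*A random problem.* Independently for each $x\in\mathbb N$, draw a fair bit $y(x)$. Given $y(x)$, draw independent bits $h(x),g_1(x),\dots,g_T(x)$ with the following means.

| | $h(x)$ | $g_t(x)$ |
|---|---|---|
| $y(x)=0$ | $0$ | $\varepsilon'$ |
| $y(x)=1$ | $s$ | $s-\varepsilon'$ |

Let $P_j$ be uniform on $\{x\le N:y(x)=j\}$, where $N$ will be large. The probability that one of these sets is empty tends to zero. Put $\sigma=(\varepsilon-\varepsilon')/4$ and $k=\lceil\sigma^{-2}\log(4K/\zeta)\rceil$.

*The base method.* Given a training set, call $x$ *heavy* if its empirical frequency exceeds $1/k$. For a classifier $g$, let $g^\#$ agree with $g$ except at heavy points, where it takes the majority training label. Let $\hat r(g)$ be the empirical risk of $g^\#$, and let $\bar r=\hat r(sy)$, where $sy$ is viewed as a randomized classifier. The number $\bar r$ depends only on the training set and on $y$.

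Say that index $t$ *passes* if $\hat r(g_t)\le\bar r+\varepsilon'+\sigma$. If some index passes and $\hat r(h)\ge\bar r-\sigma$, the method returns $g_t^\#$ for the first passing $t$. Otherwise it returns $h^\#$.

In both cases, the empirical risk of the output exceeds that of $h$ by at most $\varepsilon'+2\sigma$. The output differs from one of $h,g_1,\dots,g_T$ at no more than $k$ points. Each of these $T+1$ classes of modifications has VC dimension $k$. By (V1) and a union bound, their empirical and true risks differ by at most $\sigma$ with probability $1-\rho$, once $m\ge C\sigma^{-2}(k+\log(2T/\rho))$. Since $\varepsilon'+4\sigma=\varepsilon$, the method is accurate for every realization of the problem.

*One new classifier per round.* Consider an idealized run. A call in round $t$ is answered by $g_i^\#$, where $i$ is the first passing index among $1,\dots,t$, or $i=t$ if none passes.

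The training sets of round $t$ are then determined by $y$, the data, the wrapper's random seed and $g_1,\dots,g_{t-1}$. Conditionally on these, the bits of $h$ and $g_t$ are still independent with the means in the table. Hence $\hat r(h)$ has mean $\bar r$, and $\hat r(g_t)$ has mean at most $\bar r+\varepsilon'$.

Only points that are not heavy contribute randomness, and their squared frequencies sum to at most $1/k$. By Hoeffding's inequality, for each call,

$$\mathbb P\big(t\text{ does not pass, or }\hat r(h)<\bar r-\sigma\big)\le2e^{-2k\sigma^2}.$$

If this event occurs in no call, the real and idealized runs coincide. They therefore coincide with probability at least $1-\zeta/2$.

*The final classifier.* Condition now on $g_1,\dots,g_T$ and the seed. The output of the idealized run is determined by the data and the returned indices. With $n$ observations in total, it belongs to a fixed family of at most $N^nT^K$ classifiers.

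Let $z(x)=(g_1(x),\dots,g_T(x))$, and let $F_j$ be its law given $y(x)=j$. Under our conditioning the labels are independent, and $y(x)=j$ has probability $F_j(z(x))/(F_0+F_1)(z(x))$. For each $\phi$ in the family, the average

$$\frac1N\sum_{x\le N}\phi(x)I(y(x)=j)$$

is within $N^{-1/4}$ of its conditional mean, except with probability $2e^{-2\sqrt N}$. The family has polynomial size in $N$, so this holds for all its members with probability tending to one.

Let $\bar\phi(z)$ be the average of $\phi$ over $\{x\le N:z(x)=z\}$. The frequency of each $z$ converges to $(F_0+F_1)(z)/2$, and that of each label converges to $1/2$. Thus, uniformly over the family and in probability,

$$P_j\phi=F_j\bar\phi+o(1),\qquad j=0,1 .$$

The Neyman-Pearson lemma gives $F_1\bar\phi\le\Pi(F_0\bar\phi)$, and $\Pi$ is uniformly continuous. Also $P_0h=0$ and $P_1h\to s$ in probability.

For large $N$, the inequalities $R_1(h)\le1-s+\zeta$ and $P_1\hat\phi\le\Pi(P_0\hat\phi)+\zeta$ therefore hold together in the real run with probability at least $1-\zeta$. Some fixed realization of the problem attains this probability. ∎

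### Proof of Corollary 1

For the upper bounds, use Theorem 1 with $\delta=1/8$ and $\rho=1/(8T)$. In (i), replace $\gamma$ by $\gamma-\tau$, let $\alpha\to0$, and then let $\tau\to0$. In (iii), use (3) with $\tau=\varepsilon$.

For the lower bounds, suppose that $T$ calls suffice. The wrapper's guarantee and the conclusion of Theorem 2 hold together with positive probability. Letting $\zeta\to0$ gives

$$\Pi(\alpha)\ge s-\gamma\qquad\text{for all }\varepsilon'\in(0,\varepsilon),\ s\in[2\varepsilon',1]. \tag{S5}$$

The Cauchy-Schwarz inequality gives

$$\Pi(a)^2\le a\,(1+\chi^2)^T\le a\,e^{T\chi^2},\qquad\chi^2=\frac{(s-2\varepsilon')^2}{\varepsilon'(1-\varepsilon')}. \tag{S6}$$

(i) Fix $s\in(\gamma,1)$ and $\varepsilon'<\varepsilon$. By (S5) and (S6), $T\to\infty$ as $\alpha\to0$. Let $D'=\mathrm{kl}(s-\varepsilon'\|\varepsilon')$, and let $V$ be the variance of the log-likelihood ratio of one bit under the alternative. For $u>0$, split according to whether the total log-likelihood ratio exceeds $T(D'+u)$. Chebyshev's inequality gives

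$$s-\gamma\le\Pi(\alpha)\le\alpha e^{T(D'+u)}+\frac{V}{Tu^2}.$$

Hence $\liminf T/\log(1/\alpha)\ge1/(D'+u)$. Let $u\downarrow0$, $s\downarrow\gamma$ and $\varepsilon'\uparrow\varepsilon$.

(ii) For $s=2\varepsilon'$ we have $\Pi(\alpha)=\alpha$. This contradicts (S5) when $\varepsilon'$ is close to $\varepsilon$.

(iii) Take $\varepsilon'=\varepsilon/2$ and $s=5\varepsilon$, so that $\chi^2\le35\varepsilon$. Then $\varepsilon^2\le\alpha e^{35\varepsilon T}$. For $\alpha\le\varepsilon^3$, this gives $T\ge\log(1/\alpha)/(105\varepsilon)$. ∎

### Proof of Theorem 3

If $\omega\ge1/16$, one call on $P$ suffices. Assume $\omega<1/16$.

*Weighted calls.* Given a weight $w(x,y)\in[0,1]$, draw $O((m+\log(T/\delta))/(\varepsilon\omega))$ fresh pairs and accept each with probability $w$. Train on the first $m$ accepted pairs. If there are fewer, use an arbitrary classifier.

If $Pw\ge\varepsilon\omega$, enough pairs are accepted except with probability $\delta/(2T)$. If $Pw<\varepsilon\omega$, every classifier has weighted error below $\varepsilon\omega$. So, except with probability $\rho+\delta/(2T)$,

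$$P\big(w\,I(g\ne y)\big)\le\inf_{\mathcal L}P(w\ell)+\varepsilon\max(Pw,\omega). \tag{S7}$$

*The default classifier.* Start with $u(x,y)\equiv16\omega$. For $T_0=\lceil13\log_2(1/\omega)\rceil$ rounds, make a call with $w=\min(u,1)$. Double $u$ at the misclassified pairs where $u<1$, and then multiply $u$ everywhere by $8/9$.

If $Pu\le16\omega$, then (S7) bounds the weighted error by $2\omega$. The bound $Pu\le16\omega$ is therefore preserved. Also $u\le2$ throughout. Consequently each pair is doubled at most

$$\log_2(1/\omega)+T_0\log_2(9/8)\le T_0/4$$

times. Let $f$ be the plurality vote of the $T_0$ classifiers. A pair misclassified by $f$ is misclassified in at least $T_0/2$ rounds, and hence in at least $T_0/4$ rounds where its weight is $w=1$. Summing the weighted errors over the rounds gives $P(f\ne y)\le8\omega$.

*Gating.* Put $\lambda=1/(8\omega)$. Let $\mu_1$ be $\lambda P$ restricted to $\{f\ne y\}$, and let $\mu_0$ be $P$ restricted to $\{f=y\}$. Both have mass at most one, and $\mu_1+\lambda\mu_0=\lambda P$.

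Run the loop of Lemma 1 with this single cost, $\gamma=3\varepsilon$ and $\xi=\varepsilon/(8(1+\kappa))$. The training measure is $\nu=\lambda wP$ for a weight $w\le1$, and its mass is at most $1+\kappa$. So (S7) implies (S3).

Both $p$ and $q$ are $P$-means, at most one, of variables in $[0,\lambda]$. By Bernstein's inequality, $O(\omega^{-1}\varepsilon^{-2}\log(T/\delta))$ draws per call make all estimates accurate to $\xi$, except with probability $\delta/2$.

By Lemma 1 and (3), the loop makes $O(\varepsilon^{-1}\log(1/\omega))$ calls. Its output has risk at most

$$\mathrm{opt}+8\omega(3\varepsilon+\varepsilon/4)=\mathrm{opt}+26\,\varepsilon\omega .$$

*Necessity.* Use Theorem 2 with $\varepsilon'=\zeta=\varepsilon/2$ and $s=28\varepsilon$, and give class 1 the prior probability $\omega$. Then $\mathrm{opt}=\omega R_1(h)\le\omega$, and the stated guarantee implies

$$(1-\omega)R_0+\omega R_1\le\omega(1-3\varepsilon/2).$$

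Thus $R_0\le2\omega$ and $1-R_1\ge3\varepsilon/2$, which forces $\Pi(2\omega)\ge\varepsilon$. Here $\chi^2=O(\varepsilon)$, so (S6) gives

$$T=\Omega\big(\varepsilon^{-1}\log(\varepsilon^2/(2\omega))\big)=\Omega\big(\varepsilon^{-1}\log(1/\omega)\big). \qquad ∎$$
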